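# A RELAXATION THEOREM UNDER UNIQUE CONTINUATION FOR ELLIPTIC OPTIMAL CONTROL PROBLEMS WITH LIPSCHITZ CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of a scalar elliptic equation with symmetric coefficients, where the control ranges over nonempty compact sets that depend Lipschitz continuously on the state. Every admissible relaxed control is shown to be a limit of exactly admissible ordinary controls, provided that nontrivial solutions of Robin problems cannot vanish on a boundary set of positive measure. No convexity, monotonicity, smallness of Lipschitz constants, or solvability of a linearized equation is required. The proviso holds on all planar Lipschitz domains with bounded measurable coefficients, and in every dimension for Lipschitz coefficients and piecewise $C^{1,1}$ boundaries. For Lipschitz coefficients, it is also necessary if the theorem is to hold for all data. For every dimension $N\ge3$ and every $\alpha<1$, we construct a problem with $C^{0,\alpha}$ coefficients and a bottleneck constraint with sign-changing coefficient whose minimum drops under relaxation.

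**Keywords:** Optimal control, elliptic equation, mixed control-state constraints, relaxation, Filippov–Ważewski theorem, unique continuation

**AMS subject classification:** 49J45, 49J20, 35R70, 35B60

## 1. Introduction

Our subject is the minimization of

$$F(y,u)=\int_\Omega f(x,y(x))\,dx+\int_\Gamma g(x,y(x),u(x))\,ds(x) \tag{1.1}$$

over all solutions of

$$Ay+y=0\ \text{ in }\Omega,\qquad \partial_{n_A}y=b(x,y,u)\ \text{ on }\Gamma \tag{1.2}$$

that obey the mixed control-state constraint

$$u(x)\in U(x,y(x))\quad\text{for a.e. }x\in\Gamma. \tag{1.3}$$

The model case is the pair of bottleneck constraints

$$0\le u(x),\qquad c(x)\le u(x)+\gamma(x)y(x). \tag{1.4}$$

For (1.4) with $\gamma\ge0$ and $b_y\le 0$, Rösch and Tröltzsch [21] gave second-order conditions under which a control is optimal among uniformly close controls. Since $g$ need not be convex and $b$ need not be affine in $u$, rapidly oscillating controls may do better, and a minimizer may not exist. The usual remedy is to admit probability measures as control values. This relaxed problem describes the original one only if its admissible elements can be approximated by ordinary controls that satisfy (1.2) and (1.3) *exactly*. We ask when this is possible.

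If $U$ does not depend on the state and the state equation is well posed, the answer is classical, see Warga [24]. Under pure state constraints, equality of the two infima is tied to a stability hypothesis, see Arada and Raymond [2]. For initial value problems of ordinary differential equations, the theorem of Filippov [12] and Ważewski [25] covers state-dependent sets with any Lipschitz constant. There, one turns the oscillating control into a feedback that respects the constraint, and applies Gronwall's inequality.

In an elliptic problem, a feedback may drive the equation into resonance. Its linearization is a Robin problem

$$A\varphi+\varphi=0\ \text{ in }\Omega,\qquad \partial_{n_A}\varphi=\beta\varphi\ \text{ on }\Gamma, \tag{1.5}$$

where $\beta\in L^\infty(\Gamma)$ has no sign. For instance, suppose that $b=u$, that $u=\beta y\pm1$ is required, and that (1.5) has a solution $\varphi\ne0$. Then a pattern of signs $\pm1$ can be realized only if it is orthogonal to $\varphi$. In [21], this obstacle is excluded by the condition (R), which asks that (1.5) have only the trivial solution for the coefficient generated by the strongly active constraints. The relaxation and Filippov theorems for boundary value problems that we know, such as [4], [6], exclude it by a smallness or monotonicity hypothesis.

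We show that resonance need not be excluded. What matters is where the solutions of (1.5) vanish. Consider the following property of $\Omega$ and $A$ alone.

**(UC)** *If $\beta\in L^\infty(\Gamma)$ and a solution $\varphi\in H^1(\Omega)$ of (1.5) vanishes on a subset of $\Gamma$ of positive measure, then $\varphi=0$.*

Under the assumptions (A1), (A2) below, (UC) implies the relaxation theorem for arbitrary Lipschitz constants. In the plane, (UC) always holds. For $N\ge3$, it holds for Lipschitz coefficients and piecewise $C^{1,1}$ boundaries, whereas the relaxation theorem can fail for Hölder coefficients of any exponent below one. For Lipschitz coefficients, (UC) is equivalent to the validity of the theorem for all data.

The proof rests on an alternative for the conormal derivative of a relaxed state. If it takes an extreme admissible value almost everywhere, then the control can oscillate without changing the state. Otherwise there is a set of positive measure on which it can be moved in both directions. By (UC), an arbitrarily small part of this set suffices to correct all resonant errors.

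Several ingredients are borrowed. The principle that a relaxation gap forces an abnormal multiplier is due to Warga [24], see also Palladino and Vinter [19]. Bonnans and Casas [7] and Vexler [23] use unique continuation to exclude abnormal multipliers in elliptic optimality systems. Our fixed point argument follows the one of Fabre, Puel, and Zuazua [11] for controllability. The use of Baire's theorem for differential inclusions goes back to Cellina [8] and De Blasi and Pianigiani [9].

Section 2 states the results. In Section 3 we derive an estimate of Filippov type, a nonlinear counterpart of [21, Lemma 3.4] that does not need (R). The relaxation theorem is proved in Section 4. Section 5 treats (UC) and the counterexample, and Section 6 deals with distributed controls.

We write $|E|$ for the measure of a set, $\chi_E$ for its characteristic function, and $d_H$ for the Hausdorff distance. The standing assumptions are the following.

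**(A1)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected Lipschitz domain with boundary $\Gamma$. Moreover, $Ay=-\operatorname{div}(a\nabla y)$ with a bounded, measurable, symmetric, uniformly elliptic matrix $a$.

**(A2)** $K$ is a compact subset of a Euclidean space. The sets $U(x,\xi)\subset K$, $\xi\in\mathbb R$, are nonempty and closed. Both $U$ and the real function $b$ are measurable in $x$. For every $M>0$ there is $L_M$ such that

$$|b(x,\xi,u)|\le L_M,\qquad |b(x,\xi,u)-b(x,\xi',u')|\le L_M(|\xi-\xi'|+|u-u'|),$$

$$d_H(U(x,\xi),U(x,\xi'))\le L_M|\xi-\xi'|$$

for a.e. $x\in\Gamma$, all $|\xi|,|\xi'|\le M$, and all $u,u'\in K$. We put $\Lambda_M=L_M(1+L_M)$.

**(A3)** $f$ and $g$ are Carathéodory functions. For every $M$, the values $|f(x,\xi)|$ and $|g(x,\xi,u)|$ with $|\xi|\le M$, $u\in K$ are bounded by integrable functions of $x$.

Notice that (1.2) may have several solutions, or none, for a given control.

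## 2. Relaxed controls and main results

The state space is $Y=C(\bar\Omega)\cap H^1(\Omega)$. For $v\in L^2(\Gamma)$, let $y=Gv\in H^1(\Omega)$ be the solution of

$$\int_\Omega(a\nabla y\cdot\nabla\zeta+y\zeta)\,dx=\int_\Gamma v\zeta\,ds\qquad\forall\zeta\in H^1(\Omega), \tag{2.1}$$

and let $Sv$ be its trace. The operator $S$ is compact and self-adjoint in $L^2(\Gamma)$. Fix a finite $p\ge2$ with $p>N-1$. Then $G$ maps $L^p(\Gamma)$ boundedly into a space of Hölder continuous functions on $\bar\Omega$, see [18]. Hence $G:L^p(\Gamma)\to Y$ is compact.

A *relaxed control* is a weakly measurable family $\nu=(\nu_x)_{x\in\Gamma}$ of probability measures on $K$. The set $\mathcal P$ of relaxed controls carries the weak* topology of $L^1(\Gamma;C(K))^*$. It is convex, compact, and metrizable. Ordinary controls $u$ are identified with the Dirac measures $\delta_{u(x)}$, and they are dense in $\mathcal P$ [24, Chapter IV].

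For every $\nu\in\mathcal P$ there are even measurable functions $u_n$ with

$$u_n(x)\in\operatorname{supp}\nu_x\ \text{ a.e.},\qquad \delta_{u_n}\to\nu. \tag{2.2}$$

Indeed, $\delta_{\tilde u_n}\to\nu$ implies $\int_\Gamma\operatorname{dist}(\tilde u_n,\operatorname{supp}\nu_x)\,ds\to0$. A measurable projection of $\tilde u_n$ onto the support therefore has the same limit.

**DEFINITION 2.1.** *The flux of a pair $(y,\nu)$ is the function*

$$v(x)=\int_K b(x,y(x),u)\,d\nu_x(u).$$

*A pair $(y,\nu)\in Y\times\mathcal P$ is admissible if $y=Gv$ and $\operatorname{supp}\nu_x\subset U(x,y(x))$ a.e. We denote by $\mathcal R$ the set of admissible pairs, and by $\mathcal O\subset\mathcal R$ the set of those with an ordinary control.*

The cost $F(y,\nu)$ is defined by integrating $g$ with respect to $\nu_x$. By (A3), it is continuous on $Y\times\mathcal P$. The set $\mathcal R$ is closed. Indeed, the fluxes of a convergent sequence converge weakly in $L^p(\Gamma)$, and the support condition is the vanishing of the continuous functional $\int_\Gamma\int_K\operatorname{dist}(u,U(x,y(x)))\,d\nu_x\,ds$.

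Let $b^-(x,\xi)$ and $b^+(x,\xi)$ be the minimum and the maximum of $b(x,\xi,\cdot)$ on $U(x,\xi)$. Both are Lipschitz in $\xi\in[-M,M]$ with constant $\Lambda_M$.

**DEFINITION 2.2.** *The free set of $(y,\nu)\in\mathcal R$ with flux $v$ is*

$$I(y,\nu)=\{x\in\Gamma:\ b^-(x,y(x))<v(x)<b^+(x,y(x))\}.$$

*A measurable set $E\subset\Gamma$ is $\Lambda$-determining if every solution of (1.5) with $\|\beta\|_{L^\infty(\Gamma)}\le\Lambda$ that vanishes a.e. on $E$ is zero.*

The first result does not assume (UC).

**THEOREM 2.3.** *(Local relaxation) Assume (A1), (A2). Let $(\bar y,\bar\nu)\in\mathcal R$ and $M>\|\bar y\|_{C(\Gamma)}$. If $I(\bar y,\bar\nu)$ has measure zero or is $\Lambda_M$-determining, then there are $(y_n,u_n)\in\mathcal O$ with $y_n\to\bar y$ in $Y$ and $\delta_{u_n}\to\bar\nu$ in $\mathcal P$.*

Let $\lambda_1$ be the smallest constant $\beta$ for which (1.5) has a nontrivial solution. If $\Lambda_M<\lambda_1$, then every set is $\Lambda_M$-determining. This is the nonresonant case. Our main result has no such restriction.

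**THEOREM 2.4.** *(Relaxation) Assume (A1), (A2), and (UC). Then $\mathcal O$ is a dense $G_\delta$ subset of $\mathcal R$. Under (A1), condition (UC) is satisfied in each of the following cases:*

*(i) $N=2$;*

*(ii) $a$ is Lipschitz on $\bar\Omega$, and $\Gamma$ is locally of class $C^{1,1}$ outside a closed set of surface measure zero.*

Case (ii) includes Lipschitz polyhedra.

**COROLLARY 2.5.** *Assume (A1)–(A3) and (UC).*

*(i) It holds that $\inf_{\mathcal O}F=\inf_{\mathcal R}F$. In particular, $\mathcal O\neq\emptyset$ whenever $\mathcal R\neq\emptyset$.*

*(ii) If $\mathcal O\ne\emptyset$ and its states are bounded in $C(\Gamma)$, then the relaxed problem is solvable. Its solutions are exactly the cluster points of minimizing sequences of (1.1)–(1.3).*

*(iii) Let $(\bar y,\bar u)\in\mathcal O$, $\delta\ge0$, and $\varepsilon>0$. Suppose that $F(y,u)\ge F(\bar y,\bar u)+\delta\|u-\bar u\|^2_{L^2(\Gamma)}$ for all $(y,u)\in\mathcal O$ with $\|y-\bar y\|_{C(\Gamma)}<\varepsilon$. Then*

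$$F(y,\nu)\ge F(\bar y,\bar u)+\delta\int_\Gamma\int_K|u-\bar u(x)|^2\,d\nu_x(u)\,ds$$

*for all $(y,\nu)\in\mathcal R$ with $\|y-\bar y\|_{C(\Gamma)}<\varepsilon$.*

The constraints (1.4), with $c,\gamma\in L^\infty(\Gamma)$ of any sign, are covered by truncation. Here, ordinary and relaxed controls are understood to have essentially bounded support, and the assumptions on $b,g$ are imposed for every compact $K$. Given an admissible relaxed pair, take $K=[0,R]$ and

$$U(x,\xi)=\big[\min\{R,\max\{0,c(x)-\gamma(x)\xi\}\},\,R\big]. \tag{2.3}$$

For large $R$ and states near the given one, (1.3) then means (1.4) together with $u\le R$. Thus density and equality of the infima carry over to (1.4).

**THEOREM 2.6.** *(Sharpness)*

*(i) Assume (A1) and let $a$ be Lipschitz on $\bar\Omega$. Then $\mathcal O$ is dense in $\mathcal R$ for all data satisfying (A2) if and only if (UC) holds.*

*(ii) Let $N\ge3$ and $0<\alpha<1$. There are a box $\Omega$, a matrix $a\in C^{0,\alpha}(\bar\Omega)$ satisfying (A1), and a problem (1.1), (1.2), (1.4) whose minimum is positive, while its relaxed minimum is zero. In this problem, $c,\gamma\in L^\infty(\Gamma)$, $f=0$, the functions $b,g$ are smooth in $(y,u)$, $b$ is affine in $u$, and $b_y\le0$.*

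The coefficient $\gamma$ in (ii) changes sign. Proposition 5.4 shows that there is no such example with $\gamma\ge0$.

## 3. Auxiliary results

We write $\|\cdot\|_q$ for the norm of $L^q(\Gamma)$ and $p'$ for the exponent conjugate to $p$. Let $S^*:L^1(\Gamma)\to L^{p'}(\Gamma)$ be the restriction of the adjoint of $S:L^p(\Gamma)\to L^\infty(\Gamma)$. It is compact and coincides with $S$ on $L^2(\Gamma)$.

**LEMMA 3.1.** *Let $\beta\in L^\infty(\Gamma)$. The solutions $\varphi\in L^{p'}(\Gamma)$ of $\varphi=S^*(\beta\varphi)$ are exactly the traces of the solutions of (1.5). The latter belong to $Y$.*

*Proof.* For $q\in\{2,p\}$, let $N_q$ be the kernel of $\mathrm{Id}-\beta S$ in $L^q(\Gamma)$, and let $N_q^*$ be the kernel of its adjoint. We have $N_p\subset N_2$ and $N_2^*\subset N_p^*$. The Fredholm alternative gives

$$\dim N_p\le\dim N_2=\dim N_2^*\le\dim N_p^*=\dim N_p<\infty.$$

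Hence $N_p^*=N_2^*$, which is the first claim, and $N_2=N_p$. If $\varphi$ solves (1.5), then $\beta\varphi\in N_2\subset L^p(\Gamma)$, so that $\varphi=G(\beta\varphi)\in Y$. $\square$

**LEMMA 3.2.** *Suppose that $\chi_{E_n}\to\theta$ weakly\* in $L^\infty(\Gamma)$ and that $\{\theta>0\}$ is $\Lambda$-determining. Then there is $C$ such that, for all sufficiently large $n$,*

$$\|\varphi\|_{p'}\le C\big(\|\varphi-S^*(\beta\varphi)\|_{p'}+\|\varphi\|_{L^1(E_n)}\big) \tag{3.1}$$

*whenever $\varphi\in L^{p'}(\Gamma)$ and $\|\beta\|_\infty\le\Lambda$. In particular, these sets $E_n$ are $\Lambda$-determining.*

*Proof.* Otherwise, along a subsequence, there are $\|\beta_n\|_\infty\le\Lambda$ and $\|\varphi_n\|_{p'}=1$ for which both norms on the right of (3.1) tend to zero. Since $S^*$ is compact, we may assume that $\varphi_n\to\varphi$ strongly in $L^{p'}(\Gamma)$, and also that $\beta_n\to\beta$ weakly\*. Then $\beta_n\varphi_n\rightharpoonup\beta\varphi$, and therefore

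$$\varphi=S^*(\beta\varphi),\qquad \int_\Gamma\theta|\varphi|\,ds=0,\qquad\|\varphi\|_{p'}=1.$$

In view of Lemma 3.1, this contradicts the assumption on $\{\theta>0\}$. $\square$

**LEMMA 3.3.** *Let $E$ be $\Lambda$-determining. There is $C$ such that, for all $\|\beta\|_\infty\le\Lambda$ and $\phi\in L^p(\Gamma)$, one can find $w\in L^p(\Gamma)$ and $k\in L^\infty(\Gamma)$ with*

$$w-\beta Sw-k=\phi,\qquad k=0\ \text{ on }\Gamma\setminus E,\qquad \max\{\|w\|_p,\|k\|_\infty\}\le C\|\phi\|_p.$$

*Proof.* Apply (3.1) with $E_n=E$. It shows that

$$\big(\varphi-S^*(\beta\varphi),\,\varphi|_E\big)\mapsto\int_\Gamma\phi\varphi\,ds$$

is a well-defined linear functional of norm at most $C\|\phi\|_p$ on a subspace of $L^{p'}(\Gamma)\times L^1(E)$. Represent a Hahn–Banach extension by $(w,-k)$, and extend $k$ by zero. Then $\int_\Gamma(w-\beta Sw-k-\phi)\varphi\,ds=0$ for all $\varphi\in L^{p'}(\Gamma)$. $\square$

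The constant is uniform in $\beta$. This allows us to pass to the nonlinear problem without any differentiability. For probability measures on $K$, let

$$W(\mu,\mu')=\sup\Big\{\int_K h\,d(\mu-\mu'):\ h\text{ is 1-Lipschitz}\Big\}.$$

**LEMMA 3.4.** *(Filippov estimate) Let $M,\rho>0$, and let $E$ be $\Lambda_M$-determining. There is a constant $C$ with the following property. Let $y_0\in L^\infty(\Gamma)$ and $\nu^0\in\mathcal P$ satisfy $\operatorname{supp}\nu^0_x\subset U(x,y_0(x))$ a.e., and let their flux $v_0$ satisfy*

$$b^-(x,y_0)+\rho\le v_0\le b^+(x,y_0)-\rho\quad\text{a.e. on }E. \tag{3.2}$$

*Put $\varepsilon=\|Sv_0-y_0\|_\infty$. If $C\varepsilon\le\min\{1,M-\|y_0\|_\infty\}$, then there is $(y,\nu)\in\mathcal R$ with flux $v$ such that $E\subset I(y,\nu)$ up to a null set and*

$$\|y-y_0\|_\infty+\|v-v_0\|_\infty+\operatorname*{ess\,sup}_{x\in\Gamma}W(\nu_x,\nu^0_x)\le C\varepsilon. \tag{3.3}$$

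*Proof.* Write $L=L_M$, $\Lambda=\Lambda_M$, and $r=Sv_0-y_0$. For $w\in L^p(\Gamma)$, put

$$z_w=r+Sw,\qquad y_w=y_0+z_w=S(v_0+w).$$

**(i) Two multifunctions.** Let $\mathcal B$ be the closed ball of radius $\Lambda$ in $L^\infty(\Gamma)$, with the weak\* topology. By Lemma 3.3 with $\phi=\beta r$, there is $C_1$, independent of $y_0$ and $\nu^0$, such that

$$T_1(\beta)=\{w\in L^p(\Gamma):\ \|w\|_p\le C_1\varepsilon,\ \ |w-\beta z_w|\le C_1\varepsilon\chi_E\ \text{ a.e.}\}$$

is nonempty for every $\beta\in\mathcal B$. Let $Q$ be the closed ball of radius $C_1\varepsilon$ in $L^p(\Gamma)$, with the weak topology. On $Q$ we have $\|z_w\|_\infty\le C_2\varepsilon$. We take $C\geq C_2$, so that $\|y_w\|_\infty\le M$.

Let $\Pi$ be the compact convex set of relaxed controls on $K\times K$ with first marginal $\nu^0$. For $w\in Q$, let $T_2(w)$ consist of all $(\beta,\pi)\in\mathcal B\times\Pi$ with

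$$\int_\Gamma\int_{K\times K}\Big[\operatorname{dist}(u,U(x,y_w))+\big(|u-u_0|-L|z_w|\big)_+\Big]\,d\pi_x(u_0,u)\,ds=0, \tag{3.4}$$

$$\int_{K\times K}b(x,y_w,u)\,d\pi_x(u_0,u)=v_0+\beta z_w\quad\text{a.e. on }\Gamma. \tag{3.5}$$

This set is nonempty. To see this, choose a jointly measurable nearest point $P(x,u_0)$ to $u_0$ in $U(x,y_w(x))$. Let $\pi_x$ be the image of $\nu^0_x$ under $u_0\mapsto(u_0,P(x,u_0))$. By (A2), condition (3.4) holds, and the left side of (3.5) differs from $v_0$ by at most $\Lambda|z_w|$. Dividing this difference by $z_w$ gives $\beta$; where $z_w=0$, we put $\beta=0$.

**(ii) A fixed point.** The values of $T_1$ and $T_2$ are convex, and their graphs are closed. Indeed, let $(w_n,\beta_n,\pi^n)\to(w,\beta,\pi)$. Compactness of $S$ gives $z_{w_n}\to z_w$ uniformly. Hence $\beta_nz_{w_n}\to\beta z_w$ weakly\*, and the integrands in (3.4), (3.5) converge uniformly. All defining conditions pass to the limit.

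By the Kakutani–Fan–Glicksberg theorem, the mapping

$$(w,\beta,\pi)\mapsto T_1(\beta)\times T_2(w)$$

has a fixed point in $Q\times\mathcal B\times\Pi$. At this point, put $v=v_0+w$, $y=Gv$, and $k=w-\beta z_w$. Let $\tilde\nu$ be the second marginal of $\pi$. Then

$$\operatorname{supp}\tilde\nu_x\subset U(x,y(x)),\qquad W(\tilde\nu_x,\nu_x^0)\le LC_2\varepsilon.$$

The flux of $(y,\tilde\nu)$ is $\tilde v=v_0+\beta z_w=v-k$, and $|k|\le C_1\varepsilon\chi_E$.

**(iii) Correction on $E$.** We enlarge $C$ so that $C\varepsilon\le1$ implies $2\Lambda C_2\varepsilon\le\rho/2$ and $C_1\varepsilon\le\rho/4$. Then (3.2) gives

$$b^-(x,y)+\rho/2\le\tilde v\le b^+(x,y)-\rho/2\quad\text{a.e. on }E.$$

Choose measurable $u^\pm(x)\in U(x,y(x))$ at which $b^\pm(x,y(x))$ is attained. Where $k\neq0$, take the sign $\pm$ to be that of $k$, and put

$$\tau=\frac{k}{b^\pm(x,y)-\tilde v}\in\Big[0,\frac{2C_1\varepsilon}{\rho}\Big],\qquad \nu_x=(1-\tau)\tilde\nu_x+\tau\delta_{u^\pm(x)}.$$

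Elsewhere, put $\tau=0$ and $\nu_x=\tilde\nu_x$. The flux of $(y,\nu)$ is $\tilde v+k=v$, so $(y,\nu)\in\mathcal R$. On $E$, it has distance at least $\rho/4$ from $b^\pm(x,y)$. Finally, $v-v_0=\beta z_w+k$ and $W(\nu_x,\tilde\nu_x)\le\tau\operatorname{diam}K$. This proves (3.3) after a last enlargement of $C$. $\square$

## 4. Proof of the relaxation theorem

Lemma 3.4 produces relaxed controls. We measure their deviation from ordinary ones by the variance

$$D(\nu)=\int_\Gamma\Big(\int_K|u|^2\,d\nu_x-\Big|\int_Ku\,d\nu_x\Big|^2\Big)ds.$$

It vanishes exactly for ordinary controls. The first term is continuous on $\mathcal P$, and the mean depends weakly continuously in $L^2$ on $\nu$. Hence $D$ is upper semicontinuous, and $\mathcal O$ is a $G_\delta$ subset of $\mathcal R$.

Fix $M>0$. Let $\mathcal R'$ be the set of all $(y,\nu)\in\mathcal R$ with $\|y\|_{C(\Gamma)}<M$ whose free set is $\Lambda_M$-determining.

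**LEMMA 4.1.** *Let $(y,\nu)\in\mathcal R'$ have flux $v$, and let $\eta>0$. There are $\rho>0$ and a $\Lambda_M$-determining set $E$ with $|E|<\eta$ on which $b^-(x,y)+\rho\le v\le b^+(x,y)-\rho$.*

*Proof.* Let $I_n$ be the set on which these inequalities hold with $\rho=1/n$. The sets $I_n$ increase to $I(y,\nu)$. By Lemma 3.2, one of them is $\Lambda_M$-determining. Fix this $I_n$, and take $\tau\in(0,1)$ with $\tau|\Gamma|<\eta$.

The surface measure has no atoms, so there are $E_j\subset I_n$ with $\chi_{E_j}\to\tau\chi_{I_n}$ weakly\*. By Lemma 3.2 again, $E=E_j$ has the required properties for large $j$. $\square$

**LEMMA 4.2.** *For every $\delta>0$, the pairs with $D(\nu)<\delta$ are dense in $\mathcal R'$.*

*Proof.* Let $(y,\nu)\in\mathcal R'$ have flux $v$. Take $E$ and $\rho$ from Lemma 4.1 with $(\operatorname{diam}K)^2|E|<\delta$. With $u_n$ from (2.2), define

$$\nu^n_x=\nu_x\ \text{ on }E,\qquad \nu^n_x=\delta_{u_n(x)}\ \text{ on }\Gamma\setminus E.$$

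Then $\nu^n\to\nu$ and $\operatorname{supp}\nu^n_x\subset U(x,y(x))$. The fluxes $v_n$ of $(y,\nu^n)$ equal $v$ on $E$ and converge weakly to $v$ in $L^p(\Gamma)$. Consequently,

$$\varepsilon_n:=\|Sv_n-y\|_\infty\to0.$$

For large $n$, Lemma 3.4 applies to $(y|_\Gamma,\nu^n)$, with a constant independent of $n$. It yields $(y_n,\mu^n)\in\mathcal R$. By (3.3), the fluxes of these pairs also converge weakly to $v$, so $y_n\to y$ in $Y$. Their free sets contain $E$. Thus $(y_n,\mu^n)\in\mathcal R'$ for large $n$.

Products $\phi(x)h(u)$ with $\phi\in L^1(\Gamma)$ and $h$ Lipschitz span a dense subspace of $L^1(\Gamma;C(K))$. Therefore (3.3) also gives $\mu^n\to\nu$. The variance of a measure on $K$ is Lipschitz with respect to $W$, and so

$$D(\mu^n)\le D(\nu^n)+O(\varepsilon_n)\le(\operatorname{diam}K)^2|E|+O(\varepsilon_n)<\delta$$

for large $n$. $\square$

*Proof of Theorem 2.3.* Suppose first that $|I(\bar y,\bar\nu)|=0$. At almost every $x$, the flux $\bar v(x)$ is then the maximum or the minimum of $b(x,\bar y(x),\cdot)$ on $U(x,\bar y(x))$. As $\bar v(x)$ is also the mean of this function, the function equals $\bar v(x)$ on all of $\operatorname{supp}\bar\nu_x$. Hence the controls from (2.2) satisfy $(\bar y,u_n)\in\mathcal O$.

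Otherwise $(\bar y,\bar\nu)\in\mathcal R'$. The closure $X$ of $\mathcal R'$ in $Y\times\mathcal P$ is a complete metric space contained in $\mathcal R$. The sets $X\cap\{D<1/j\}$, $j\in\mathbb N$, are open in $X$, and they are dense by Lemma 4.2. By Baire's theorem, their intersection $X\cap\mathcal O$ is dense in $X$. $\square$

Under (UC), every set of positive measure is $\Lambda$-determining for all $\Lambda$. This proves the first assertion of Theorem 2.4. Cases (i) and (ii) are verified in the next section.

*Proof of Corollary 2.5.* Assertions (i) and (iii) follow from density and the continuity of the functionals involved. In (ii), the fluxes of the pairs in $\mathcal O$ are bounded in $L^\infty(\Gamma)$. Hence $\mathcal R=\overline{\mathcal O}$ is compact, and the assertion follows in the same way. $\square$

## 5. Unique continuation and relaxation gaps

We use two known results.

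**(U1)** Let $a$ be locally Lipschitz and elliptic on a connected open set. Let $\varphi\in H^1_{\rm loc}$ solve $A\varphi=V\varphi+\operatorname{div}(V'\varphi)$ there, with a bounded function $V$ and a bounded vector field $V'$. If $\int_{B_r(x_0)}\varphi^2\,dx=O(r^j)$ for all $j$ at one point $x_0$, then $\varphi=0$. See Koch and Tataru [14] for $N\geq 3$ and Alessandrini [1] for $N=2$.

**(U2)** Let $\Gamma$ be of class $C^{1,1}$ and let $a$ be Lipschitz in a ball around a boundary point. The boundary zeros of a nontrivial local solution of (1.5) in this ball form a set of Hausdorff dimension at most $N-2$. See Li [15, Theorem 1.1].

Case (ii) of Theorem 2.4 follows. If $\varphi$ vanishes on a boundary set of positive measure, then it does so in a small ball in which $\Gamma$ is of class $C^{1,1}$. By (U2), $\varphi$ vanishes on an open subset of $\Omega$, and by (U1) it vanishes everywhere.

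We also note the usual consequence of (U1) for the Cauchy problem. If $a$ is Lipschitz on $\bar\Omega$, then every nonempty relatively open set $\Sigma\subset\Gamma$ has the property

$$y=Gv,\quad y=v=0\ \text{ a.e. on }\Sigma\qquad\Longrightarrow\qquad y=0. \tag{5.1}$$

Indeed, one extends $a$ as a Lipschitz matrix, and $y$ by zero, to a small ball centered on $\Sigma$. For Lipschitz $a$, Theorem 2.3 therefore applies on any Lipschitz domain whenever the free set contains a nonempty relatively open set. We do not decide here whether (UC) holds on all such domains for $N\ge3$.

Case (i) of Theorem 2.4 is contained in the next lemma. For more regular coefficients, results of this kind are in [5], [15]. The proof adapts the positive multiplier and stream function used in [1].

**LEMMA 5.1.** *Let $N=2$. Under (A1), a nontrivial solution $\varphi$ of (1.5) has finitely many zeros on $\Gamma$.*

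*Proof.* By Lemma 3.1, $\varphi$ is continuous on $\bar\Omega$. Suppose that its boundary zeros accumulate at $x_0$. Flatten the boundary by a bi-Lipschitz map sending $x_0$ to $0$, and rescale a disc of small radius $r$ to the unit disc $B$. On the upper half-disc $B^+$ with diameter $B'$, we obtain

$$\int_{B^+}\tilde a\nabla\varphi\cdot\nabla\zeta\,dx=-r^2\int_{B^+}\tilde c\,\varphi\zeta\,dx+r\int_{B'}\tilde\beta\varphi\zeta\,ds \tag{5.2}$$

for all $\zeta\in H^1(B^+)$ that vanish on the circular arc. The matrix $\tilde a$ is symmetric. Its ellipticity constants and the bounds for $\tilde c,\tilde\beta$ do not depend on $r$.

Let $T(h_1,h_2)$ solve the problem with the left side of (5.2), volume data $h_1$, conormal data $h_2$ on $B'$, and zero values on the arc. By Stampacchia's method [22], $T$ is bounded from $L^\infty\times L^\infty$ into $H^1\cap L^\infty$, uniformly in $r$. For small $r$, the contraction principle gives a solution of

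$$\psi=1+T(-r^2\tilde c\psi,\ r\tilde\beta\psi)$$

with $1/2\le\psi\le3/2$. This function satisfies (5.2) as well.

For $\zeta\in C_c^\infty(B)$, test the equation for $\varphi$ with $\psi\zeta$ and that for $\psi$ with $\varphi\zeta$. Subtracting, we find for $w=\varphi/\psi$

$$\int_{B^+}\psi^2\tilde a\nabla w\cdot\nabla\zeta\,dx=0.$$

Thus the field $\psi^2\tilde a\nabla w$, extended by zero, is divergence free in $B$. Its rotation by $\pi/2$ is the gradient of a function $w^*\in H^1(B)$ that vanishes in the lower half-disc. In $B^+$, the map $h=w+iw^*$ satisfies

$$\det Dh=\psi^2\tilde a\nabla w\cdot\nabla w\ge C^{-1}|Dh|^2,$$

and its trace on $B'$ is real. The reflection $h(\bar z)=\overline{h(z)}$ extends it to an $H^1$ map on $B$ with $\det Dh\geq C^{-1}|Dh|^2$.

By the Stoilow factorization [3, Section 5.5], such a map is a holomorphic function composed with a homeomorphism. The zeros of $\varphi$ on $B'$ are zeros of $h$, and they accumulate at $0$. Hence $h=0$, and $\varphi$ vanishes on an open subset of $\Omega$.

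The same construction, without reflection, works in a small disc around any interior point. There, $\varphi/\psi$ is a harmonic function composed with a homeomorphism. If it vanishes on an open subset of the disc, it vanishes in the whole disc. Since $\Omega$ is connected, $\varphi=0$. $\square$

We now turn a failure of (UC) into a relaxation gap.

**LEMMA 5.2.** *Let $\varphi\ne0$ solve (1.5), and let $Z=\{x\in\Gamma:\varphi(x)=0\}$. Suppose that $|Z|>0$ and that $\Sigma=\Gamma\setminus Z$ satisfies (5.1). Then there is a problem (1.1), (1.2), (1.4), with $c,\gamma,f,g,b$ as in Theorem 2.6(ii), whose minimum is $|Z|$ and whose relaxed minimum is $0$.*

*Proof.* Put $q(\xi)=\sqrt{1+\xi^2}-1$ and

$$\sigma=\operatorname{sign}\varphi,\quad c=1,\quad\gamma=-\sigma(1+\beta)\quad\text{on }\Sigma,\qquad\qquad \sigma=1,\quad c=\gamma=0\quad\text{on }Z.$$

Define $f=0$ and

$$b(x,\xi,u)=\sigma(x)\big(u-1+q(\xi)\big)-\xi,\qquad g(x,\xi,u)=\chi_Z(x)\,u^2(u-2)^2.$$

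Since $|q'|<1$, the function $b$ is decreasing in $\xi$.

Let $(y,u)$ be an admissible ordinary pair with flux $v$. On $\Sigma$, we have $d:=u+\gamma y-1\ge0$ and $v=\beta y+\sigma(d+q(y))$. The symmetry of (2.1) gives

$$0=\int_\Gamma\varphi\,(v-\beta y)\,ds=\int_\Sigma|\varphi|\,\big(d+q(y)\big)\,ds.$$

Thus $d=y=v=0$ a.e. on $\Sigma$. By (5.1), $y=0$. Hence $v=0$ and $u=1$ a.e. on $\Gamma$. The pair $(0,1)$ is admissible, and its cost is $|Z|$.

On the other hand, let $\nu_x=\frac12(\delta_0+\delta_2)$ on $Z$ and $\nu_x=\delta_1$ on $\Sigma$. Then $(0,\nu)$ is an admissible relaxed pair of cost $0$. $\square$

*Proof of Theorem 2.6(i).* Sufficiency is part of Theorem 2.4. If (UC) fails, there is a solution $\varphi\neq0$ with $|Z|>0$. It is continuous and has a nonzero trace, so $\Sigma$ is open and nonempty. Thus (5.1) holds, and Lemma 5.2 applies. After the truncation (2.3), we have data satisfying (A2) for which $(0,\nu)\in\mathcal R\setminus\overline{\mathcal O}$. $\square$

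Part (ii) of Theorem 2.6 follows from Lemma 5.2 and the next lemma. Its construction follows Pliś [20], Miller [17], and Mandache [16]. We give the details because we also need the boundary condition, the zero-order term, and (5.1).

**LEMMA 5.3.** *Let $N\ge3$ and $0<\alpha<1$. The hypotheses of Lemma 5.2 can be met on a box with a matrix $a\in C^{0,\alpha}(\bar\Omega)$ satisfying (A1).*

*Proof.* **(i) A flat function.** Choose $\varepsilon\in(0,1]$ and an integer $m\ge3$ with

$$\alpha\le\min\Big\{\frac1{1+\varepsilon},\ 1-\frac{1+\varepsilon}{m}\Big\}.$$

For a large integer $n_0$, put $t_0=-n_0^{-\varepsilon}$ and

$$\Omega=(0,\pi)^2\times(t_0,1)\times(0,1)^{N-3}.$$

We write $t=x_3$ and denote $t$-derivatives by dots. For $t<0$, let

$$s=|t|^{-1/\varepsilon},\qquad\kappa=s^m,\qquad\Phi=\frac{\varepsilon}{m-\varepsilon}\,s^{m-\varepsilon}.$$

Then $\dot s=s^{1+\varepsilon}/\varepsilon$ and $\dot\Phi=\kappa$.

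Take a smooth function $\theta$ with support in $[-0.8,0.8]$ and $\theta=1$ on $[-0.6,0.6]$. Put $\theta_n=\theta(s-n)$. Let $i(n)=1$ for odd $n$ and $i(n)=2$ for even $n$. Define

$$w=e^{-\Phi}\sum_{n\ge n_0}\theta_n\cos(n^mx_{i(n)})\quad(t<0),\qquad w=0\quad(t\ge0).$$

This function is smooth on $\bar\Omega$, because $e^{-\Phi}$ decays faster than any power of $s$.

**(ii) Its equation.** For $i=1,2$, choose a smooth function $n_i(s)$ such that $n_i(s)-s$ is 2-periodic and $n_i(s)=n$ whenever $|s-n|\le0.8$ and $i(n)=i$. With

$$d_i=\frac{\kappa^2-\dot\kappa}{n_i(s)^{2m}},\qquad \rho_n=\ddot\theta_n-2\kappa\dot\theta_n,$$

we obtain

$$\ddot w+d_1\partial_1^2w+d_2\partial_2^2w=e^{-\Phi}\sum_{n\ge n_0}\rho_n\cos(n^mx_{i(n)}). \tag{5.3}$$

The function $\rho_n$ is supported in the two intervals $0.6\le|s-n|\le0.8$. All these intervals are pairwise disjoint. On each of them,

$$w=e^{-\Phi}(\cos k\xi+\theta_n\cos l\eta),$$

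where $l=n^m$, $k=(n\pm1)^m$, $\eta=x_{i(n)}$, and $\xi$ is the other one of $x_1,x_2$. On this interval, define in the coordinates $(\xi,\eta)$

$$B=\frac{\rho_n}{k^2}\begin{pmatrix}\cos k\xi\cos l\eta-2\theta_n\sin^2l\eta&\ \frac{2k}{l}\sin k\xi\sin l\eta\\[3pt] \frac{2k}{l}\sin k\xi\sin l\eta&0\end{pmatrix}.$$

Put $B=0$ outside these intervals, and complete $B$ by zeros to an $N\times N$ matrix. It is smooth for $t<0$. The $(\xi,\eta)$-components of $B\nabla w$ are

$$-e^{-\Phi}\rho_n\Big(\frac1k\sin k\xi\cos k\xi\cos l\eta,\ \ \frac2l\sin^2k\xi\sin l\eta\Big). \tag{5.4}$$

The divergence of this field is $-e^{-\Phi}\rho_n\cos l\eta$, which cancels the right side of (5.3). Put

$$\hat a=\operatorname{diag}(d_1,d_2,1,\dots,1)+B\quad(t<0),\qquad\hat a=\mathrm{Id}\quad(t\ge0).$$

The field $\hat a\nabla w$ is smooth on $\bar\Omega$ and divergence free. By (5.4) and the definition of $w$, its normal component vanishes on all faces except $t=t_0$. On that face, $\dot w=-\kappa w$.

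**(iii) Hölder continuity.** We have $\rho_n=O(s^{m+1+\varepsilon})$ and $\dot\rho_n=O(s^{m+2+2\varepsilon})$. With constants independent of $n_0$, it follows that

$$d_i-1=O(s^{-1}),\quad\dot d_i=O(s^\varepsilon),\quad B=O(s^{1+\varepsilon-m}),\quad\nabla B=O(s^{1+\varepsilon}).$$

In particular, $\hat a$ is uniformly elliptic for large $n_0$.

Suppose that a function $H$ vanishes for $t\ge0$ and satisfies $H=O(s^{-\mu})$ and $\nabla H=O(s^\lambda)$ for $t<0$, where $\mu\ge1$ and $\lambda\geq 0$. For points $x,x'$ with $x_3\le x_3'$ and $x_3<0$, and with $s$ evaluated at $x$, we have

$$|H(x)-H(x')|\le C\min\{s^{-\mu},s^\lambda|x-x'|\}\le C|x-x'|^{\mu/(\mu+\lambda)}.$$

The bound by $s^\lambda|x-x'|$ follows from the mean value theorem if $|x-x'|\le|x_3|/2$. Otherwise it follows from $s^{-\mu}\le|x_3|\le2|x-x'|$. Applying this to $d_i-1$ and $B$ gives $\hat a\in C^{0,\alpha}(\bar\Omega)$.

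**(iv) The Robin problem.** Let $\ddot\omega=-1/\omega$, $\omega(0)=2$, and $\dot\omega(0)=0$. The solution is smooth and satisfies $\omega\ge3/2$ on $[-1,1]$. Put $a=\omega^2\hat a$ and $\varphi=w/\omega$. Since $\hat ae_3=e_3$, we find

$$a\nabla\varphi=\omega\hat a\nabla w-\dot\omega we_3,\qquad\operatorname{div}(a\nabla\varphi)=-\ddot\omega w=\varphi.$$

Thus $\varphi$ solves (1.5), where $\beta$ equals the constant $\omega(\kappa\omega+\dot\omega)$ on the face $t=t_0$ and is zero elsewhere. The set $Z$ contains $\Gamma\cap\{t\ge0\}$.

It remains to check (5.1). The set $\Sigma$ contains an open part of the face $t=t_0$, and $a$ is smooth for $t_0\le t<0$. If $y$ has zero Cauchy data on $\Sigma$, extension by zero and (U1) give $y=0$ for $t<0$. Then $y$ also solves the equation with the smooth matrix $\omega^2\,\mathrm{Id}$ in all of $\Omega$. A second application of (U1) gives $y=0$. $\square$

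Under the sign conditions $b_y\le0$ and $\gamma\ge0$ of [21], the comparison principle can take the place of (UC).

**PROPOSITION 5.4.** *Assume (A1), (A2). Let $b$ be nonincreasing in $\xi$, and let $U(x,\xi)\subset U(x,\xi')$ for $\xi\le\xi'$. Then $\mathcal O$ is dense in $\mathcal R$.*

*Proof.* Let $(\bar y,\bar\nu)\in\mathcal R$ have flux $\bar v$. By Theorem 2.3, we may assume that its free set has positive measure. The assertion is local, so we may truncate the argument $\xi$ at a level above $\|\bar y\|_{C(\Gamma)}$. By monotonicity, the state equation then has a unique solution $y(\nu)$ for every $\nu\in\mathcal P$. Uniqueness and the compactness of $G$ show that $y(\nu)\in Y$ depends continuously on $\nu$.

Let $u^+(x)\in U(x,\bar y(x))$ be a measurable maximizer of $b(x,\bar y(x),\cdot)$. For $0<\tau<1$, put $\nu^\tau=(1-\tau)\bar\nu+\tau\delta_{u^+}$. The function $z=y(\nu^\tau)-\bar y$ satisfies

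$$Az+z=0,\qquad\partial_{n_A}z-\beta z=\tau\big(b^+(x,\bar y)-\bar v\big)\ge0$$

with a bounded $\beta\le0$. Hence $z\ge0$ and $z\ne0$.

In fact, $z>0$ on $\bar\Omega$. After flattening the boundary, the Robin term can be written as

$$-\int_{x_N=0}\tilde\beta z\zeta\,dx'=\int_{x_N>0}\tilde\beta(x')\,\partial_N(z\zeta)\,dx.$$

The even reflection of $z$ is therefore a nonnegative supersolution of an equation with bounded coefficients. By the weak Harnack inequality [13, Theorem 8.18], the zero set of $z$ is relatively open in $\bar\Omega$. It is also closed, and hence empty.

Now approximate $\nu^\tau$ by $u_n$ as in (2.2). For large $n$, we have $y(u_n)\ge\bar y$, so $u_n\in U(x,\bar y)\subset U(x,y(u_n))$. Thus $(y(\nu^\tau),\nu^\tau)\in\overline{\mathcal O}$. Let $\tau\to0$. $\square$

## 6. Generalizations

The argument also applies to distributed controls, and the constraint may then involve the gradient of the state. Consider

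$$Ay+y=b(x,y,\nabla y,u),\quad u\in U(x,y,\nabla y)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{6.1}$$

**THEOREM 6.1.** *Assume (A1), with $\Gamma$ of class $C^{1,1}$ and $a$ Lipschitz on $\bar\Omega$. Let (A2) hold for $x\in\Omega$ and $\xi\in\mathbb R^{1+N}$. Then the ordinary admissible pairs of (6.1) form a dense $G_\delta$ subset of the relaxed ones, where the states carry the norm of $C^1(\bar\Omega)$.*

*Proof.* Take $p>N$ and $Y=C^1(\bar\Omega)$. Let $Gv$ solve $Ay+y=v$ with zero boundary values, and put $Sv=(Gv,\nabla Gv)$. By $W^{2,q}$ regularity [13, Theorem 9.15], $G:L^p\to Y$ is compact, and $S$ is compact both from $L^2$ to $L^2$ and from $L^p$ to $L^\infty$.

We repeat Sections 3 and 4 with $\Omega$ in place of $\Gamma$. Now $\beta=(\beta_0,\beta')$ has values in $\mathbb R^{1+N}$, and $\beta z$ is a scalar product. In step (i) of Lemma 3.4, $\beta$ is chosen parallel to $z_w$. Determining sets are defined through the equation $\varphi=S^*(\beta\varphi)$. The dimension count in Lemma 3.1 shows that its solutions lie in $L^2(\Omega)$. They are therefore the solutions $\varphi\in H_0^1(\Omega)$ of

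$$A\varphi+\varphi=\beta_0\varphi-\operatorname{div}(\beta'\varphi).$$

No other change is needed, and it remains to show that sets of positive measure are determining.

We argue as in [10]. Consider balls $B_r$ around a density point of $\{\varphi=0\}$. The inequalities of Hölder, Sobolev, and Caccioppoli give, with some $\vartheta>0$,

$$\int_{B_r}\varphi^2\,dx\le C\Big(\frac{|B_r\cap\{\varphi\ne0\}|}{|B_r|}\Big)^{\vartheta}\int_{B_{2r}}\varphi^2\,dx.$$

The factor on the right tends to zero with $r$. By iteration, $\varphi$ vanishes to infinite order, and (U1) gives $\varphi=0$. $\square$

This contains the Filippov–Ważewski theorem for scalar elliptic inclusions. Let $\Omega$ and $a$ be as in Theorem 6.1. Let $\mathcal F(x,\xi)\subset\mathbb R$ be nonempty, compact, measurable in $x$, and locally bounded and locally Lipschitz in $\xi$, uniformly in $x$. Then every solution $y\in W^{2,p}(\Omega)\cap H_0^1(\Omega)$, $p>N$, of

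$$Ay\in\operatorname{conv}\mathcal F(x,y,\nabla y)$$

is a $C^1(\bar\Omega)$-limit of solutions of $Ay\in\mathcal F(x,y,\nabla y)$ with zero boundary values. To see this, truncate $\xi$ radially, take $b=u+y$ and $U=\mathcal F$, and write $Ay$ as a convex combination of $\min\mathcal F$ and $\max\mathcal F$.

Two restrictions cannot be removed, even for $A=-\Delta$ on a disc.

First, the state equation must be scalar. Consider the system $Ay_i+y_i=0$, $i=1,2$, with

$$\partial_{n_A}y_1=\lambda_1y_1+y_2^2,\qquad\partial_{n_A}y_2=u\in\{-1,1\}.$$

It has the relaxed state $y_1=y_2=0$. Testing the first equation with the positive eigenfunction for $\lambda_1$ forces $y_2=0$, so there is no ordinary solution.

Second, the sets $U(x,\xi)$ must be nonempty near the given state. For $b=u\in\{-1,1\}$, the pure state constraint $y|_\Gamma=0$ admits a relaxed control but no ordinary one. Accordingly, under (UC), our result covers the two-sided constraints $u_a\le u\le u_b$, $c\le u+\gamma y$ of [21, Section 5] at those relaxed pairs for which $\operatorname{ess\,inf}_\Gamma(u_b+\gamma y-c)>0$. For these, one uses (2.3) with $u_a,u_b$ in place of $0,R$.
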